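# Attitude Estimation Using Held Vector Measurements: Obstructions for Analytic Observers and a Smooth Observer Without Resets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the resets that hybrid attitude observers perform at every vector measurement can be avoided. We consider finite-dimensional differential equations driven by the angular velocity and by zero-order-held vector measurements, all noise-free. Two obstructions are proved for real-analytic equations. First, if all sampling intervals may vary, however slightly, then no such observer with bounded solutions converges for all schedules and initial phases, even when the body spins at a known constant rate about a known axis. Second, fix a schedule in which any two sensors have identical or disjoint sampling instants. Then a forward complete analytic observer, whose estimate is an analytic function of its state, cannot be both exact and locally attractive on two-speed rotations about an axis. We then construct a $C^\infty$ observer without resets. Given bounded angular velocity and known bounds on the sampling intervals, it converges from every initial estimate unless some sensor is stroboscopic, meaning that its sample increments tend to zero while its vector keeps moving. When the sample increments have a known positive lower bound, a version of this observer reproduces the hybrid observer of Wang and Tayebi exactly.

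## I. Introduction

The attitude of a vehicle is commonly estimated by combining a gyroscope with body-frame measurements of known directions. When all signals are available continuously, the complementary filter of [2] converges almost globally, and the observer of [3], which evolves in a vector space, converges globally. Both are polynomial differential equations.

Vector sensors are often much slower than the gyroscope, and there are two standard responses. The first is to keep the differential equation and feed it the latest sample through a zero-order hold (ZOH). General results on emulated observers give practical convergence or error bounds [4]–[6]. The second is to act at the sampling instants, either by resetting a state [7]–[9] or by latching a quantity that depends on the internal state [10], [11], [12, Remark 8]. Such designs can converge exactly.

Wang and Tayebi [1] followed the second route and obtained continuous, globally convergent attitude estimates from multi-rate measurements. Their observer has two kinds of jumps. A switching variable handles the topology of $SO(3)$, and a vector estimate is reset at every sample. The case for the resets rests on simulations, in which the filter of [2] with a ZOH retains mean errors of $4.36$ to $11.35$ degrees without noise.

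That evidence concerns one filter. It leaves open whether additional states, adaptive gains or delay compensation could remove the error. The necessary information is normally present, since the discontinuities of a held signal mark the sampling instants. We show that the answer depends on the regularity of the observer. The contributions are as follows.

1) *Obstruction under jitter:* Suppose that all sampling intervals may vary. For every analytic observer with bounded solutions, of any finite dimension, a whole interval of spin phases can produce the same observer state and inputs at an unbounded sequence of times (Theorem 1). No stability property is assumed. If the estimate is computed from the observer state, the obstruction extends to every analytic periodic angular velocity whose net rotation per period has infinite order.

2) *Obstruction without jitter:* Fix a schedule, possibly periodic and known, in which any two sensors have identical or disjoint sampling instants. Suppose that a forward complete analytic observer, with an analytic output function of its state, tracks all two-speed rotations about an axis exactly. Then it reaches a state from which it never corrects an offset about that axis (Theorem 2).

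3) *Smooth observer without resets:* A $C^\infty$ observer with eight states per sensor, tuned from the bounds on the sampling intervals, converges whenever no sensor is stroboscopic (Theorem 3). If the sample increments have a known positive lower bound, the measurement-triggered resets of [1] can be removed without changing the attitude estimate (Corollary 1).

To our knowledge, neither an obstruction for all analytic ZOH observers nor an exact smooth realization of these resets has appeared before. The closest negative result that we know is [13], which limits one design method, error linearization, over an open set of sampling periods.

Our rank arguments adapt those of accessibility theory [14], [15]. The passage from jets to an exact identity follows the homotopy method of singularity theory [16]. Non-analytic gates are a known way to simulate discrete updates by differential equations [17], [18]. In those works an internal clock drives the gate, whereas here the gate must respond to external instants that are not known in advance.

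Sections II and III give the background and the problem. Section IV presents the obstructions, Section V the smooth observer, and Section VI examples that delimit the hypotheses.

## II. Preliminary Material

### A. Notations and Definitions

We write $x^\times y=x\times y$ and $\mathcal R_a(\vartheta,v)=\exp(\vartheta v^\times)$ for $v\in\mathbb S^2$. The distance between two attitudes is the angle of their relative rotation. *Analytic* means real analytic, and submanifolds are embedded and analytic.

The flow of a vector field $X$ is $e^{tX}$. The pullback of a field $V$ by a local diffeomorphism $G$ is $G^*V=(DG)^{-1}V\circ G$. The Taylor polynomial of order $q$ at a specified point, or $q$-jet, is denoted by $j^q$. Signals with jumps are right-continuous.

### B. Analytic Framework

We use the constant rank theorem, the analytic dependence of analytic flows on their data, and the following facts.

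**(F1)** An analytic function on a connected manifold that vanishes on a nonempty open set vanishes identically. Hence a rank bound for an analytic matrix extends from a nonempty open set to the whole manifold, and the maximal rank is attained on an open dense set.

**(F2)** The ring $\mathcal O$ of analytic germs at a point is local and Noetherian [19]. For a submodule $\mathcal N\subset\mathcal O^n$ and a proper ideal $\mathfrak p$, Krull's theorem gives $\bigcap_q(\mathcal N+\mathfrak p^q\mathcal O^n)=\mathcal N$ [20, Cor. 10.19]. In particular, $V\in\mathcal N$ if $j^qV\in j^q\mathcal N$ for every $q$.

**(F3)** If $\mathcal N\subset\mathcal M\subset\mathcal O^n$ are submodules and $\mathcal M=\mathcal N+\mathfrak p\mathcal M$ for a proper ideal $\mathfrak p$, then $\mathcal M=\mathcal N$. This is Nakayama's lemma [20, Cor. 2.7].

## III. Problem Statement

Consider the model of [1],

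$$
\dot R=R\omega^\times,\qquad b_i=R^\top r_i,\quad i=1,\dots,N. \tag{1}
$$

The nonzero vectors $r_i$ are constant and known. The angular velocity $\omega$ is bounded, piecewise continuous and measured at all times.

**Assumption 1.** Two of the vectors $r_i$ are non-collinear.

**Assumption 2.** Sensor $i$ is sampled at instants $t^i_0\le0<t^i_1<t^i_2<\cdots$, with $0<T^i_m\le t^i_{k+1}-t^i_k\le T^i_M<\infty$.

A family of such sequences is an *admissible schedule*. The instant $t_0^i$ serves only to initialize the held signal

$$
y_i(t)=b_i(t^i_k),\qquad t\in[t^i_k,t^i_{k+1}). \tag{2}
$$

The vector $y=(y_1,\dots,y_N)$ lies in the product $\mathcal Y$ of the spheres of radii $\|r_i\|$. A *ZOH observer* is a system

$$
\dot z=f(z,\omega,y),\qquad \hat R=h(t,z,\omega,y)\in SO(3), \tag{3}
$$

whose state evolves continuously in a finite-dimensional analytic manifold $Z$. The observer is *analytic* or *smooth* if $f$ is analytic or $C^\infty$, respectively, on $Z\times\mathbb R^3\times\mathcal Y$. The map $h$ is arbitrary unless stated otherwise. A solution is *bounded* if it exists for all $t\ge0$ and stays in a compact subset of $Z$.

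**Remark 1.** The analytic class contains the observers of [2], [3] and continuous-time Kalman-type filters with polynomial equations. It is closed under adding linear prefilters, Padé delay compensators, oscillators and vanishing gains such as $1/(1+t)$.

Our objective is to decide whether (3) can achieve $R\hat R^\top\to I_3$. We shall compare a motion $R$ with the motions

$$
R_\varepsilon(t)=\mathcal R_a(\varepsilon,v)R(t), \tag{4}
$$

all of which have the same angular velocity.

## IV. Obstructions for Analytic Observers

### A. Sampling with Jitter

In this subsection, the observer is analytic, $T^i_m<T^i_M$ for every $i$, and the motion satisfies the following assumption.

**Assumption 3.** One has $R(t)=\mathcal R_a(\alpha t,v)P(t)$, where $P:\mathbb R\to SO(3)$ is analytic and $T$-periodic, and $\alpha T/2\pi$ is irrational. The motion is a *steady spin* if $P$ is constant.

**Remark 2.** Every constant $\omega\ne0$ gives a steady spin, because $T$ can then be chosen freely. More generally, let $\omega$ be analytic and $T$-periodic, and write $R(T)R(0)^\top=\mathcal R_a(\alpha T,v)$. Then $\mathcal R_a(-\alpha t,v)R(t)$ is $T$-periodic. Thus Assumption 3 holds whenever $R(T)R(0)^\top$ has infinite order.

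We first fix a reference schedule. Choose rational periods $T_i\in(T^i_m,T^i_M)$ and a common multiple $\Pi$. Choose offsets $o_i\in(0,T_i)$ such that the sets $o_i+T_i\mathbb Z$ are disjoint. List their positive elements as $\bar t_1<\bar t_2<\cdots$, and let $i_k$ be the sensor sampled at $\bar t_k$.

Take $\delta>0$ so small that moving each reference instant by at most $\delta$ preserves admissibility, the order of the instants, and their positions relative to $\Pi\mathbb Z$. The set

$$
\mathcal B=\prod_{k\ge1}(\bar t_k-\delta,\bar t_k+\delta)
$$

is a Baire space in the product topology. Its elements $\mathbf t=(t_k)$ can be cut and concatenated at multiples of $\Pi$.

Let $\mathbb T=(\mathbb R/2\pi\mathbb Z)\times(\mathbb R/T\mathbb Z)$, $\nu=(\alpha,1)$ and $\mathsf R(c)=\mathcal R_a(c_1,v)P(c_2)$. Then $R_\varepsilon(t)=\mathsf R((\varepsilon,0)+\nu t)$. Since $\omega$ is analytic and $T$-periodic, we absorb it into the observer by appending the clock $t\bmod T$ to $z$. Writing $y_i=\mathsf R(s_i)^\top r_i$ with $s=(s_i)\in\mathbb T^N$, we obtain

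$$
\dot z=f_s(z),\qquad s_{i_k}^+=c+\nu t_k\ \text{ at }t=t_k. \tag{5}
$$

Here $f_s(z)$ is analytic in $(z,s)$, and $s$ changes only as indicated.

A *configuration* is an initial datum $x=(z,c,s)$ for (5). The motion $R_\varepsilon$ corresponds to $c=(\varepsilon,0)$ and $s_i=c+\nu t_0^i$. For a positive multiple $L$ of $\Pi$, define

$$
\begin{aligned}
E_{L,\mathbf t}(x)&=\big(z(L),\ c+\nu L,\ s(L)\big),\\
\mathcal T_\varepsilon(x)&=\big(z,\ c+(\varepsilon,0),\ (s_i-(0,\varepsilon/\alpha))_i\big).
\end{aligned}
$$

The first map advances a configuration by one block of length $L$. The second rotates the body by $\varepsilon$ and makes each held sample older by $\varepsilon/\alpha$, leaving $z$ unchanged. The next result says that jitter can hide this rotation over a whole block.

**Proposition 1.** *Suppose that the solution of (5) from $x^*$ exists on $[0,\infty)$ for every $\mathbf t\in\mathcal B$. For each $\mathbf t^*$ in a dense subset of $\mathcal B$ and each sufficiently large multiple $L$ of $\Pi$, there exist a neighborhood $U$ of $x^*$ and $\varepsilon^*>0$ with the following property. For all $x\in U$ and $|\varepsilon|\le\varepsilon^*$, some $\mathbf t\in\mathcal B$ satisfies*

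$$
E_{L,\mathbf t}(\mathcal T_\varepsilon x)=\mathcal T_\varepsilon E_{L,\mathbf t^*}(x). \tag{6}
$$

*Proof.* See Appendix A. ∎

The essential point is that one $\varepsilon^*$ serves a full neighborhood, even where the sensitivity of the observer to the sampling instants loses rank. This permits infinitely many repetitions and leads to the first main result.

**Theorem 1.** *Let $T^i_m<T^i_M$ for every $i$, and let $R$ satisfy Assumption 3. Fix an analytic ZOH observer and its initial state. Suppose that its solution along $R$ is bounded for every admissible schedule.*

*Then there exist $\varepsilon_0\in(0,\pi/2]$, times $\tau_j\to\infty$, and an admissible schedule for each $|\varepsilon|\le\varepsilon_0$, such that the state $z(\tau_j)$ produced by $R_\varepsilon$ is independent of $\varepsilon$ for every $j$. For a steady spin, $y(\tau_j)$ is also independent of $\varepsilon$.*

*Consequently, if $R$ is a steady spin or $h$ does not depend on $y$, the estimate converges in at most one of these experiments. For at least one of $\varepsilon=\pm\varepsilon_0$, the upper limit of the error angle is at least $\varepsilon_0$.*

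*Proof.* Let $x_0$ be the initial configuration for $\varepsilon=0$ and $t_0^i=o_i-T_i$. Take compact sets $C_1\subset C_2\subset\cdots$ whose interiors cover $Z$. By continuous dependence, the schedules that keep the solution from $x_0$ in a given $C_l$ form a closed subset of $\mathcal B$. These subsets cover $\mathcal B$. By Baire's theorem, one of them, associated with a compact set $C$, contains a nonempty open set $\mathcal B_0$ that constrains only finitely many instants.

Let $\mathcal K$ be the set of configurations from which every schedule in $\mathcal B$ keeps $z$ in $C$ forever. It is invariant under all the maps $E_{L,\mathbf t}$. It is also compact. Indeed, a solution from a limit of such configurations stays in $C$ while it exists, and therefore exists forever.

Apply Proposition 1 at $x_0$, with $\mathbf t^*\in\mathcal B_0$ and with $L$ beyond all the constrained instants. Then $x_1=E_{L,\mathbf t^*}(x_0)$ belongs to $\mathcal K$. Next, cover $\mathcal K$ by finitely many neighborhoods from Proposition 1, each with its own $(L,\mathbf t^*,\varepsilon^*)$. Choose $\varepsilon_0>0$ smaller than $\pi/2$, than $|\alpha|\delta$, and than all the numbers $\varepsilon^*$ selected, including the one at $x_0$.

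Given $x_j\in\mathcal K$, choose a neighborhood of the cover containing it, and use its block to define $x_{j+1}=E_{L,\mathbf t^*}(x_j)\in\mathcal K$. Let $\tau_j\ge j\Pi$ be the total length of the first $j$ blocks.

For $|\varepsilon|\le\varepsilon_0$, identity (6) supplies a block of the same length from $\mathcal T_\varepsilon x_j$ to $\mathcal T_\varepsilon x_{j+1}$, for every $j\ge0$. Concatenate these blocks and set $t_0^i=o_i-T_i-\varepsilon/\alpha$. The resulting schedule is admissible, and under $R_\varepsilon$ the configuration at $\tau_j$ is $\mathcal T_\varepsilon x_j$.

The map $\mathcal T_\varepsilon$ preserves $z$ and the first coordinate of each $s_i$. These coordinates determine $y$ when $P$ is constant. In the two stated cases, $\hat R(\tau_j)$ is therefore independent of $\varepsilon$. The remaining claims follow because $R_\varepsilon(t)$ and $R_{\varepsilon'}(t)$ are always at distance $|\varepsilon-\varepsilon'|$. ∎

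**Remark 3.** The observer may be designed for this single family of motions and initialized favorably, and the sampling windows may be arbitrarily narrow. The number $\varepsilon_0$ depends on the observer. We do not claim an error floor common to all analytic observers.

### B. Fixed Sampling Schedules

When the schedule is fixed, variations of the spin rate can play the role of jitter. Fix $R_0\in SO(3)$, $v\in\mathbb S^2$ and real numbers $u_1\ne u_2$, which may be arbitrarily close. A *two-speed motion* is $R(t)=\mathcal R_a(\varphi(t),v)R_0$, where $\varphi(0)=0$ and $\dot\varphi$ is piecewise constant with values in $\{u_1,u_2\}$.

**Theorem 2.** *Fix an admissible schedule in which any two sensors have identical or disjoint sets of sampling instants. Consider an analytic ZOH observer with an analytic output $\hat R=h(z)$, which is forward complete for all piecewise constant inputs $(\omega,y)$. Suppose that it is exact from some fixed $(z(0),y(0))$, meaning that $\hat R(t)=R(t)$ for all $t\ge0$ and every two-speed motion.*

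*Then there exist a two-speed motion $R$ and a time $\tau$ with the following property. For any $\varepsilon$, restart the system at $\tau$ with the same $z(\tau)$ and $y(\tau)$, but with the true motion $R_\varepsilon$. Then*

$$
R_\varepsilon(t)\hat R(t)^\top=\mathcal R_a(\varepsilon,v)\qquad\text{for all }t\ge\tau .
$$

*Proof.* See Appendix B. ∎

**Remark 4.** Observer theorems usually provide a forward invariant set of zero-error states, together with convergence of the error from all nearby states. Theorem 2 shows that these two properties are incompatible for the given schedule. It covers exactly periodic sampling and requires no boundedness. In particular, $z$ may contain a clock, so $f$ and $h$ may depend analytically on time.

## V. Smooth Observer Without Resets

### A. Observer Design

Each sensor is processed separately, so we drop the index $i$. The idea is to represent the estimate of $b$ as

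$$
\hat b=(1-\beta)w+\beta y, \tag{7}
$$

where $w$ is a continuous state and $\beta$ is a gate that vanishes just before each sample. A jump of $y$ opens the gate. This moves $\hat b$ toward the new sample although no state jumps. The dynamics of $w$ then cancel the effect of the gate closing.

Choose $0<k_r<1$, $k_c\ge0$ and $K\ge1/T_m$. Let $\chi:\mathbb R\to[0,k_r]$ be a nondecreasing $C^\infty$ function that is zero on $(-\infty,0]$ and positive on $(0,\infty)$. We propose the observer

$$
\begin{aligned}
\dot\xi&=K\tilde y,\\
\dot\mu&=K(\|\tilde y\|^2-2\mu),\\
\dot\kappa&=-\kappa/T_M+3T_M\|\omega\times y\|^2,\\
\dot w&=\frac{\beta_d(w-y)-\omega\times\hat b+\gamma(y-\hat b)}{1-\beta},
\end{aligned} \tag{8}
$$

with arbitrary $\xi(0),w(0)\in\mathbb R^3$ and $\mu(0),\kappa(0)\ge0$, where

$$
\begin{gathered}
\tilde y=y-\xi,\qquad \eta=\|\tilde y\|^2-\mu,\qquad \beta=\chi(\eta),\\
\beta_d=-K\chi'(\eta)(3\|\tilde y\|^2-2\mu),\qquad
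\gamma=k_c\,\chi(\|\hat b-y\|^2-\kappa).
\end{gathered}
$$

The right-hand side of (8) is $C^\infty$ because $\beta\le k_r<1$. The term $\gamma$ provides a correction when the vector comes to rest and the samples no longer open the gate.

### B. Convergence Analysis

A subscript $k$ denotes the value just after the sample at $t_k$.

**Proposition 2.** *Under Assumption 2, the solutions of (8) exist for all $t\ge0$ and satisfy*

$$
\begin{cases}
\dot{\hat b}=-\omega\times\hat b+\gamma(y-\hat b), & \text{between samples},\\
\hat b_k=\hat b(t_k^-)+\beta_k\big(b(t_k)-\hat b(t_k^-)\big), & k\ge2.
\end{cases} \tag{9}
$$

*If $\xi(0)=y(0)$, the second identity also holds for $k=1$.*

*Proof.* Between samples, $y$ is constant and $\dot\beta=\beta_d$. Differentiating (7) gives the first identity. The states $\xi,\mu,\kappa$ are bounded, being outputs of stable linear filters with bounded inputs, and $\mu,\kappa\ge0$. Since $\gamma$ is bounded and $1-\beta\ge1-k_r$, neither $\hat b$ nor $w$ escapes in finite time.

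For $k\ge1$ and $0\le a<t_{k+1}-t_k$, integration gives

$$
\tilde y(t_k+a)=e^{-Ka}\tilde y_k,\qquad
\mu(t_k+a)=e^{-2Ka}\big(\mu_k+Ka\|\tilde y_k\|^2\big). \tag{10}
$$

Since $K(t_{k+1}-t_k)\ge1$, we obtain $\eta(t_{k+1}^-)\le0$. Hence $\beta(t_{k+1}^-)=0$ and $\hat b(t_{k+1}^-)=w(t_{k+1})$, so (7) gives the second identity. If $\xi(0)=y(0)$, then $\tilde y=0$ and $\beta=0$ before $t_1$. ∎

We call a sensor *stroboscopic*, along a given motion and schedule, if $b(t_k)-b(t_{k-1})\to0$ while $\dot b(t)$ does not tend to zero.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and run (8) with $k_c>0$ for each sensor. Then all states are bounded, and $\|\hat b_i-b_i\|$ is nonincreasing for $t\ge t^i_1$. It tends to zero for every sensor that is not stroboscopic. If no sensor is stroboscopic, then any choice of*

$$
\hat R\in\arg\min_{Q\in SO(3)}\sum_i\|\hat b_i-Q^\top r_i\|^2
$$

*satisfies $R\hat R^\top\to I_3$.*

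*Proof.* See Appendix C. ∎

**Remark 5.** Along a steady spin with $\|\omega\|T^i_M<2\pi$ for all $i$, each $b_i$ is either constant or has sample increments bounded away from zero. Thus (8) converges for every phase and every admissible schedule. Theorem 1 therefore becomes false if *analytic* is replaced by *smooth*.

We now return to the observers of [1]. They have the form

$$
\dot{\hat R}=\hat R(\omega+k_o\hat R^\top\sigma_R)^\times,\qquad
\begin{cases}
\dot{\hat r}_i=k_o\sigma_R^\times\hat r_i, & t\ne t^i_k,\\
\hat r_i^+=\hat r_i+k_r(\hat Rb_i-\hat r_i), & t=t^i_k.
\end{cases} \tag{11}
$$

The innovation $\sigma_R$ is a smooth function of the $\hat r_i$ and, in the global design, of a switching variable $\theta$.

**Corollary 1.** *Let Assumption 2 hold, and suppose that $\|b_i(t^i_k)-b_i(t^i_{k-1})\|\ge\Delta>0$ for all $i$ and $k\ge1$. For each sensor, take $k_c=0$, $\xi(0)=y(0)$, $\mu(0)=0$, $\chi=k_r$ on $[\Delta^2/2,\infty)$, and*

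$$
KT_m\ge\log(32\|r\|^2/\Delta^2).
$$

*Drive the equation for $\hat R$ in (11) by $\hat r_i:=\hat R\hat b_i$. Then $(\hat R,\hat r_1,\dots,\hat r_N)$ solves (11) exactly, with $\hat r_i(0)=\hat R(0)w_i(0)$.*

*Proof.* See Appendix D. ∎

Under these conditions, the first observer of [1] is realized by a smooth ZOH observer. In the second, the only remaining jumps are those of $\theta$.

## VI. Examples

### A. The Simulated Motion of Wang and Tayebi

The simulations of [1] use sampling windows of positive length and $\omega=\omega_o g$, where

$$
g(t)=[\sin(0.1t),\ \sin(0.1t+\pi/3),\ \cos(0.5t)]^\top .
$$

The function $g$ has period $T=20\pi$ and zero mean. Expanding (1) in $\omega_o$ gives

$$
R(0)^\top R(T)=I_3+\frac{\omega_o^2}{2}\left(\int_0^T\!\!\int_0^t g(a)\times g(t)\,da\,dt\right)^{\!\times}+O(\omega_o^3).
$$

The third component of the integral is $-10T\sin(\pi/3)\ne0$. The trace of the net rotation is therefore a nonconstant analytic function of $\omega_o$, and this rotation has finite order for only countably many amplitudes. For all other amplitudes, Theorem 1 rules out guaranteed convergence of any bounded analytic ZOH observer whose estimate is a function of its state.

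### B. Jitter and Boundedness Are Needed in Theorem 1

Consider a steady spin with $\|\omega\|T_M<2\pi$. If $\omega\times y=0$, then $b=y$. Otherwise, it suffices to estimate the age $a=t-t_k$ of the sample, because $b=\exp(-a\omega^\times)y$.

Suppose first that $T_m=T_M$, and use $\dot\xi=y-\xi$. Put $Q=\exp(T_M\omega^\times)$ and $H=(I_3-Q)(I_3-e^{-T_M}Q)^{-1}$. The recursion $\tilde y_k=(I_3-Q)y_k+e^{-T_M}\tilde y_{k-1}$ gives $\tilde y_k-Hy_k\to0$, and $\|Hy_k\|$ is a positive constant. Hence $\log(\|Hy\|/\|\tilde y\|)-a\to0$. Without jitter, a bounded linear filter thus recovers these steady spins.

With jitter, use instead $\dot K=1$ and $\dot\xi=K(y-\xi)$, with $K(0)=1$. The norms $\|\tilde y_k\|$ are eventually bounded above and away from zero, so $-\log\|\tilde y\|=Ka+O(1)$. This polynomial observer recovers the age as $-K^{-1}\log\|\tilde y\|$, but its state is unbounded.

### C. Stroboscopic Sampling Can Hide the Attitude

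Let the sampling periods be integer multiples of some $T>0$, and let $0<\vartheta\le\pi/2$. Consider

$$
R_\pm(t)=\mathcal R_a\big(\vartheta\cos(2\pi t/T)\mp\vartheta,\ v\big).
$$

Sample $R_+$ at instants in $T\mathbb Z$, and $R_-$ at instants in $T/2+T\mathbb Z$. Both experiments give the same $\omega$ and the same held signals $y_i\equiv r_i$, although the attitudes differ by $2\vartheta$. No algorithm that reads only $(\omega,y)$ converges in both. The hypothesis on the sensors in Theorem 3 therefore cannot simply be omitted.

## VII. Conclusion

Under arbitrarily small jitter, the failure of exact convergence observed in [1] for one ZOH filter is shared by every finite-dimensional analytic ZOH observer with bounded solutions. A second obstruction applies to fixed schedules with identical or disjoint sampling instants. A smooth gate avoids both obstructions, and it reproduces the measurement-triggered resets exactly when the sample increments are bounded below. Unlike the design of [1], the gate requires knowledge of bounds on the sampling intervals. We have not determined how the error floor of an analytic observer depends on its dimension and gains.

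## Appendix A: Proof of Proposition 1

Write $x^*=(z^*,c^*,s^*)$ and $n=\dim Z$. All jets are taken at $z^*$ in a fixed chart. In the Lie algebra generated by the fields $f_s$, $s\in\mathbb T^N$, let $\mathfrak g_0$ be the ideal generated by the differences $f_s-f_{s'}$. Each $j^q\mathfrak g_0$ is a finite-dimensional vector space.

Let $G_t$ be the local diffeomorphism $z(0)\mapsto z(t)$ defined by (5). After $m$ samples, it depends analytically on the parameter $\rho=(c,s,t_1,\dots,t_m)$. For a constant direction $\partial$ in the parameter space, put

$$
W_\partial=(DG_t)^{-1}\partial G_t .
$$

Call sample $k$ *overwritten* once sensor $i_k$ has been sampled again. The subsequent flows do not involve $t_k$, so from then on $W_{\partial/\partial t_k}$ is independent of $t$. Denote this field by $W_k$.

**Step 1: All variations have jets in $j^q\mathfrak g_0$.** We claim that, whenever $G_t$ is defined at $z^*$,

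$$
j^q(G_t^*\mathfrak g_0)=j^q\mathfrak g_0,\qquad j^qW_\partial\in j^q\mathfrak g_0 . \tag{12}
$$

Let $V\in\mathfrak g_0$. Between samples, the curve $t\mapsto j^q(G_t^*V)$ is analytic, and $\frac{d}{dt}G_t^*V=G_t^*[f_s,V]$. All derivatives of this curve at a time $t'$ lie in $j^q(G_{t'}^*\mathfrak g_0)$, so the whole curve does. This holds for every $t'$ in the closed interval between the samples. The subspace is therefore constant on each such interval, which proves the first identity.

By variation of constants, $W_\partial$ is a linear combination of terms $G_{t_k}^*(f_{s^-}-f_{s^+})$ and $\int G_a^*(\partial f_{s(a)})\,da$. Here $s^\pm$ are the values of $s$ on the two sides of a sample. Each $\partial f_s$ is a limit, locally uniformly with all derivatives, of difference quotients in $\mathfrak g_0$. Since $j^q\mathfrak g_0$ is closed, the second claim follows.

**Step 2: Generic sampling instants span these jets.** Fix $c=c^*$ and the initial value $s=s^*$. We show that, for a dense set of schedules in $\mathcal B$,

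$$
\operatorname{span}\{j^qW_k:k\ge1\}=j^q\mathfrak g_0\qquad\text{for every }q. \tag{13}
$$

Fix $q$, and let $\mathcal J$ be the manifold of $q$-jets at $z^*$ of local diffeomorphisms into $Z$. A field $V$ on $Z$ lifts to the field $\widetilde V$ on $\mathcal J$ whose flow is $j^qG\mapsto j^q(e^{aV}\circ G)$. This lift is linear and preserves brackets.

On $\mathcal P=\mathcal J\times\mathbb R\times\mathbb R^N$, with last coordinates $(t,\sigma)$, define

$$
X=\widetilde f_{s(\sigma)}+\partial_t,\qquad s(\sigma)_i=c^*+\nu\sigma_i .
$$

Let $\Lambda_i:\mathcal P\to\mathcal P$ replace $\sigma_i$ by $t$. Take $m$ large enough that every sensor has been sampled. On the convex open set

$$
B_m=\{(t_1,\dots,t_m,t):|t_k-\bar t_k|<\delta,\ t_m<t<\bar t_{m+1}+\delta\},
$$

let $F_m=(j^qG_t,t,\sigma)$, where exactly $m$ samples are taken and $\sigma_i$ is the latest sampling instant of sensor $i$. The hypothesis on $x^*$ ensures that $F_m$ is defined and analytic. Let $d_m$ be its maximal rank.

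*The ranks stabilize.* With $i=i_{m+1}$,

$$
F_{m+1}(t_1,\dots,t_{m+1},t)=e^{(t-t_{m+1})X}\Lambda_iF_m(t_1,\dots,t_{m+1}).
$$

The field $X$ is transverse to the image $\{\sigma_i=t\}$ of $\Lambda_i$, and $\ker D\Lambda_i$ is spanned by $\partial_{\sigma_i}$. At corresponding points, therefore,

$$
\operatorname{rank}DF_{m+1}=
\begin{cases}
\operatorname{rank}DF_m, & \partial_{\sigma_i}\in\operatorname{im}DF_m,\\
\operatorname{rank}DF_m+1, & \text{otherwise}.
\end{cases} \tag{14}
$$

In particular, this rank does not depend on the final time $t$. By (F1) and (14), the sequence $d_m$ is nondecreasing. It is bounded by $\dim\mathcal P$, and hence equals a constant $d$ for all $m\ge m_0$.

*Tangent fields persist across samples.* For $m\ge m_0$, let $\mathfrak t_m$ consist of the analytic fields $Y$ on $\mathcal P$ such that $[DF_m,\ Y\circ F_m]$ has rank at most $d$ throughout $B_m$. Near a point of rank $d$, the map $F_m$ is a submersion onto a $d$-dimensional submanifold $M$. By (F1), $Y\in\mathfrak t_m$ if and only if $Y$ is tangent to $M$. Thus $\mathfrak t_m$ is a Lie algebra, and it contains $X$. Since $d_{m+1}=d_m$, (14) and (F1) show that it also contains $\partial_{\sigma_i}$ for $i=i_{m+1}$.

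Choose the point of rank $d$ so that its last coordinate is within $\delta$ of $\bar t_{m+1}$. Since $\partial_{\sigma_i}$ is tangent to $M$, we may shrink $M$ to a product $S\times I$. Here $I$ is an interval of values of $\sigma_i$, and $S$ is a submanifold in the other coordinates.

Let $Y\in\mathfrak t_m$. At each point of $S$, the component of $Y$ normal to $S$ is analytic in $\sigma_i\in\mathbb R$ and vanishes on $I$. Therefore $Y$ is tangent to all of $S\times\mathbb R$. This applies in particular to $X$.

Because $\Lambda_iM\subset S\times\mathbb R$, the map $F_{m+1}$ takes a nonempty open set into $S\times\mathbb R$. This manifold has dimension $d$, so its tangent space equals $\operatorname{im}DF_{m+1}$ at the points of rank $d$ in that open set. Hence $\mathfrak t_m\subset\mathfrak t_{m+1}$.

*Conclusion of the step.* Every sensor is sampled infinitely often. For large $m$, the algebra $\mathfrak t_m$ therefore contains every $\partial_{\sigma_i}$. Locally, $M$ is then the product of a submanifold $S'\subset\mathcal J\times\mathbb R$ and an open box of values of $\sigma$.

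The field $\widetilde f_{s(\sigma)}+\partial_t$ is tangent to $S'$ for $\sigma$ in this box, and by (F1) for all $\sigma\in\mathbb R^N$. By Assumption 3, the points $s(\sigma)$ are dense in $\mathbb T^N$. Thus $\widetilde f_s+\partial_t\in\mathfrak t_m$ for every fixed $s\in\mathbb T^N$. Taking differences and brackets gives $\widetilde V\in\mathfrak t_m$ for all $V\in\mathfrak g_0$.

At any point of rank $d$, we can consequently write

$$
\widetilde V\circ F_m=a_0\,\partial_tF_m+\sum_{k=1}^m a_k\,\partial_{t_k}F_m .
$$

The $t$-component gives $a_0=0$. The $\sigma$-components give $a_k=0$ for the latest sample of each sensor, so only overwritten samples remain. Multiplying the jet component by $(DG_t)^{-1}$ yields $j^q(G_t^*V)=\sum_k a_kj^qW_k$.

Together with (12), this proves the equality in (13), for the given $q$, on an open dense subset of $\mathcal B$. The intersection of these sets over $q$ is dense by Baire's theorem.

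**Step 3: From jets to a neighborhood.** Fix $\mathbf t^*$ satisfying (13), and let $W_k^*$ be the corresponding fields. Let $\mathcal O$ be the ring of analytic germs at $z^*$. By (13) and (F2),

$$
\mathcal O\mathfrak g_0=\sum_{k\ge1}\mathcal OW_k^*=\sum_{k=1}^{\ell}\mathcal OW_k^* \tag{15}
$$

for some finite $\ell$. Take any multiple $L$ of $\Pi$ by which every sensor has been sampled and the first $\ell$ samples have been overwritten. From now on, $t=L$.

Let $\rho^*$ be the parameter determined by $(c^*,s^*,\mathbf t^*)$. Let $\mathcal O'$ be the ring of analytic germs at $(z^*,\rho^*)$, let $\mathfrak p$ be its ideal generated by the coordinates of $\rho-\rho^*$, and put $\mathcal M=\mathcal O'\mathfrak g_0\subset(\mathcal O')^n$.

Expand any $W_\partial$ in powers of $\rho-\rho^*$. Since (12) holds for all nearby $\rho$, each coefficient has its $q$-jet in $j^q\mathfrak g_0$ for every $q$. By (F2), each coefficient belongs to $\mathcal O\mathfrak g_0$. Thus $W_\partial-W_\partial|_{\rho^*}$ lies in $\mathfrak p\mathcal M+\mathfrak p^q(\mathcal O')^n$ for every $q$. A second use of (F2) gives

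$$
W_\partial-W_\partial|_{\rho^*}\in\mathfrak p\mathcal M,\qquad W_\partial\in\mathcal M .
$$

By (15), it follows that $\mathcal M=\sum_{k\le\ell}\mathcal O'W_k+\mathfrak p\mathcal M$. By (F3), the fields $W_1,\dots,W_\ell$ generate $\mathcal M$. For each direction $\partial$, there are therefore analytic functions $a_k(z,\rho)$ near $(z^*,\rho^*)$ such that

$$
\Big(\partial-\sum_{k\le\ell}a_k\partial_{t_k}\Big)G_L=0. \tag{16}
$$

**Step 4: Integration.** Let $k(i)>\ell$ be the index of the last sample of sensor $i$ before $L$. Choose

$$
\partial=\partial_{c_1}-\frac1\alpha\sum_{i=1}^N\big(\partial_{s_{i,2}}+\partial_{t_{k(i)}}\big).
$$

Regard the operator in (16) as a vector field on the $(z,\rho)$-space. Its flow from $(x,\mathbf t^*)$ exists for $|\varepsilon|\le\varepsilon^*$, uniformly for $x$ in a neighborhood $U$ of $x^*$. For small $U$ and $\varepsilon^*$, it keeps all instants in their prescribed intervals.

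This flow sends $x$ to $\mathcal T_\varepsilon x$ and preserves $z(L)$. It changes $s_i(L)=c+\nu t_{k(i)}$ by $(\varepsilon,0)-\nu\varepsilon/\alpha=-(0,\varepsilon/\alpha)$. These statements give (6). ∎

## Appendix B: Proof of Theorem 2

Treat sensors with identical sampling instants as one sensor, and list the positive instants as $t_1<t_2<\cdots$. We consider only times after every sensor has been sampled once.

The state is then $p=(z,\varphi,s)$, where $s_i\in\mathbb R$ is the value of $\varphi$ at the latest sample of sensor $i$. Let $X_1,X_2$ be the analytic fields that govern $p$ between samples at the speeds $u_1,u_2$. Let $\Lambda_i^\varepsilon$ replace $s_i$ by $\varphi+\varepsilon$. For small $|a|$, the local diffeomorphism

$$
\Psi_a=e^{-aX_1}\circ e^{aX_2}
$$

fixes $s$ and adds $(u_2-u_1)a$ to $\varphi$. For $0\le a\le a_0$, the map $e^{a_0X_1}\circ\Psi_a$ describes a two-speed motion of duration $a_0$ with no sample.

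For a non-sampling time $t$, let $\mathcal A_t$ be the set of states reachable at $t$ with $\varepsilon=0$. Let $d(t)$ be the largest dimension of a submanifold contained in $\mathcal A_t$.

**Step 1: The dimension stabilizes.** Between samples, $d(t)$ is nondecreasing because flow maps are diffeomorphisms onto their images. Let $M\subset\mathcal A_t$ have dimension $d(t)$. Let $t_k$ be the next sampling instant, belonging to sensor $i$, and put $M^-=e^{(t_k-t)X_1}M$. There are two cases.

- If $\partial_{s_i}$ fails to be tangent to $M^-$ somewhere, then $\Lambda_i^0M^-$ contains a submanifold $\Gamma$ of dimension $d(t)$.
- Otherwise, $M^-$ is locally a product $S\times I$, with $S$ connected and $I$ an interval of values of $s_i$. Then $\Lambda_i^0M^-$ contains $\Gamma=(S\times\mathbb R)\cap\{s_i=\varphi\}$, which has dimension $d(t)-1$.

In both cases, $(p,a)\mapsto\Psi_ap$ is an immersion for $p\in\Gamma$ and small $a$, since $\varphi-s_i=(u_2-u_1)a$ on its image. The reachable sets just after $t_k$ thus contain submanifolds of dimension $\dim\Gamma+1$.

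Hence $d(t)$ is nondecreasing, and it increases in the first case. Being bounded, it equals a constant $d$ from some non-sampling time $\tau$ on. Thereafter, only the second case occurs.

**Step 2: Continuation across a sample.** Keep the preceding notation, with $t\ge\tau$, and work near an arbitrary point of $M$. For small $\lambda>0$ and $a>0$, the map $(p,a)\mapsto\Psi_ae^{\lambda X_1}p$, with $p\in M$, has rank at most $d$. Otherwise a later reachable set would contain a submanifold of dimension $d+1$.

By (F1), the same bound holds for $\lambda=t_k-t$ and all small $|a|$. The rank is at least $d$, so the constant rank theorem shows that $\Psi_a$ locally maps $M^-=S\times I$ into itself.

Compose local analytic equations for $S$ with $\Psi_a$. For small $|a|$, and after shrinking the neighborhood in $S$, the resulting functions are defined for $s_i$ in any prescribed bounded interval. They vanish for $s_i$ in a subinterval of $I$, and hence throughout, by (F1). In particular, $\Psi_a$ locally maps $\Gamma$ into $S\times\mathbb R$.

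After shrinking $\Gamma$ and choosing a small $a_0>0$, the set

$$
M^+=\{\Psi_ap:p\in\Gamma,\ 0<a<a_0\}
$$

is therefore a $d$-dimensional submanifold of $S\times\mathbb R$, and hence is open in it. Moreover, $e^{a_0X_1}M^+\subset\mathcal A_{t_k+a_0}$.

**Step 3: The offset is never corrected.** Fix $\varepsilon$ and a non-sampling time $t'>\tau$. For $t\le t'$, evolve a state $p$ from $t$ to $t'$ along $X_1$, using the maps $\Lambda^\varepsilon_i$ at the samples in $(t,t')$. Define

$$
\Phi_t(p)=h(z(t'))-\mathcal R_a(\varphi(t'),v)R_0 .
$$

By forward completeness, $\Phi_t$ is defined and analytic on the whole state space.

We claim that $\Phi_t$ vanishes on every $d$-dimensional submanifold $M\subset\mathcal A_t$, for each non-sampling $t\in[\tau,t']$. The proof is by induction on the number of samples in $(t,t')$. If there are none, the claim follows from exactness.

Otherwise, apply Step 2 near any point of $M$. The induction hypothesis for $e^{a_0X_1}M^+$ shows that $\Phi_{t_k}$ vanishes on $M^+$. By (F1), it vanishes on $S\times\mathbb R$. This set contains $\Lambda_i^\varepsilon(S\times I)$, so $\Phi_t$ vanishes at the chosen point. The claim follows.

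Finally, choose a two-speed motion that reaches a $d$-dimensional submanifold of $\mathcal A_\tau$, and continue it with speed $u_1$. The maps $\Lambda_i^\varepsilon$ produce exactly the samples of $R_\varepsilon$. By the claim, the restarted observer outputs $\hat R(t')=R(t')$ for every $\varepsilon$ and every non-sampling $t'>\tau$. Continuity covers the remaining times. ∎

## Appendix C: Proof of Theorem 3

Between samples, $\frac{d}{dt}(b-y)=-\omega\times(b-y)-\omega\times y$. For $t\in[t_k,t_{k+1})$ with $k\ge1$, the Cauchy–Schwarz inequality and $3/e>1$ give

$$
\|b-y\|^2\le\Big(\int_{t_k}^t\|\omega\times y\|\Big)^2
\le T_M\int_{t_k}^t\|\omega\times y\|^2\le\kappa(t).
$$

Thus $\gamma>0$ implies $\|\hat b-y\|>\|b-y\|$. Put $\tilde b=\hat b-b$. By (9), for $t\ge t_1$ and $k\ge2$,

$$
\begin{aligned}
\tfrac{d}{dt}\|\tilde b\|^2&=-\gamma\big(\|\tilde b\|^2+\|\hat b-y\|^2-\|b-y\|^2\big)\le-\gamma\|\tilde b\|^2,\\
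\tilde b_k&=(1-\beta_k)\tilde b(t_k^-).
\end{aligned} \tag{17}
$$

This proves monotonicity, and boundedness of $w$ follows from (7). A sensor that is not stroboscopic falls into at least one of the following cases.

*Case 1: The increments $y_k-y_{k-1}$ do not tend to zero.* Put $x=K(t_{k+1}-t_k)\ge1$. Since $(1+x)e^{-2x}\le1/3$, (10) gives

$$
\mu_{k+1}=e^{-2x}\big((1+x)\mu_k+x\eta_k\big)\le\tfrac13\big(\mu_k+\max\{\eta_k,0\}\big).
$$

Suppose that $\limsup\eta_k\le0$. Then $\mu_k\to0$ and $\|\tilde y_k\|^2=\eta_k+\mu_k\to0$. This is impossible, because

$$
y_k-y_{k-1}=\tilde y_k-e^{-K(t_k-t_{k-1})}\tilde y_{k-1}.
$$

Hence $\beta_k=\chi(\eta_k)$ exceeds a positive constant infinitely often, and (17) gives $\tilde b\to0$.

*Case 2: $\dot b\to0$.* Then $b-y\to0$, and $\omega\times y=-\dot b+\omega\times(y-b)\to0$. Hence $\kappa\to0$. If $\|\tilde b\|$ had a limit $l>0$, then $\gamma\to k_c\chi(l^2)>0$, contradicting (17).

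Finally, suppose that $\tilde b_i\to0$ for every $i$. Comparing the minimizer $\hat R$ with $R$ and using the triangle inequality gives

$$
\sum_i\|R\hat R^\top r_i-r_i\|^2\le4\sum_i\|\tilde b_i\|^2\to0 .
$$

Every limit point of $R\hat R^\top$ fixes two non-collinear vectors, and therefore equals $I_3$. ∎

## Appendix D: Proof of Corollary 1

Since $\Delta\le2\|r\|$, the gain condition implies $KT_m\ge1$. The state $\xi$ stays in the ball of radius $\|r\|$, so $\|\tilde y\|\le2\|r\|$. Moreover, $\tilde y(t_1^-)=0$ and $\mu_1=0$. By (10), for all $k\ge1$,

$$
\|\tilde y(t_k^-)\|\le2\|r\|e^{-KT_m}\le\Delta/8,
$$

and hence $\|\tilde y_k\|\ge7\Delta/8$.

With $x=K(t_{k+1}-t_k)$, (10) also expresses $\mu_{k+1}$ as a convex combination of $\mu_k$ and

$$
\frac{x\|\tilde y_k\|^2}{e^{2x}-1}\le2\|r\|^2e^{-x}\le\frac{\Delta^2}{16},
$$

where we used $e^{2x}-1\ge2xe^x$. By induction, $\mu_k\le\Delta^2/16$. Thus $\eta_k\ge45\Delta^2/64$, and $\beta_k=k_r$ for all $k\ge1$.

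Since $\gamma=0$, Proposition 2 shows that $\hat r=\hat R\hat b$ satisfies

$$
\dot{\hat r}=\hat R(\omega+k_o\hat R^\top\sigma_R)^\times\hat b-\hat R\omega^\times\hat b=k_o\sigma_R^\times\hat r
$$

between samples, and $\hat r^+=\hat r+k_r(\hat Rb-\hat r)$ at samples. These are the equations (11). ∎
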